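\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Kf}{\mathfrak{K}_4}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\ainv}{a^{\leftarrow}}

\begin{document}
\title{\textbf{Optimal sampling for trawl functions and their non-linear functionals}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known central limit theorems for the functionals $\Psi_t(g)=\int_0^tg(a(s))\dd s$ and $\Lambda_t(g)=\int_t^\infty g(a(s))\dd s$ of a trawl function $a$ use $n$ equidistant observations and have a rate slower than $n^{1/3}$. We find the best rates in $n$ when the observation times may be chosen in advance. If the L\'evy seed has four moments, explicit multiscale designs give functional central limit theorems at rate $\sqrt n$ for every trawl function. This covers $\Psi(g)$ for all $g\in\mathcal C^2$, and $\Lambda(g)$ for $g(x)=x^p$ with any given $p>1$. The same designs estimate $a$ in $L^2(0,R)$ at rate $\sqrt n/\log n$. For seeds with finite L\'evy measure we prove that no design improves either rate, and that the best equidistant design estimates non-linear functionals of a Lipschitz trawl function only at rate $n^{2/5}$. For Gaussian seeds we also find the constant. Over all designs and estimators, the minimax integrated squared error on a $\mathcal C^r$ neighbourhood, $r\geq1$, of a smooth trawl function with negative bounded derivative is asymptotic to $3Ra(0)^2(\log n)^2/(2\pi^2r^2n)$. It is attained by placing almost all observation times in a geometric progression.
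\end{abstract}

\section{Introduction}

A trawl process \cite{BN11,BLSV14} records the mass that a L\'evy basis gives to a planar set as the set slides along the time axis. The upper boundary of the set is described by a non-increasing function $a$, the \textit{trawl function}. When the basis has unit variance, the autocovariance of the process $X$ is
\[
\varGamma(h)=\int_{|h|}^\infty a(s)\dd s .
\]
Examples include the Gaussian Ornstein--Uhlenbeck process, the occupancy of an $M/G/\infty$ queue, and many processes with long memory.

Sauri and Veraart \cite{SV} estimate $a$ non-parametrically from a sample $(X_{i\Delta_n})_{i\le n}$ with $\Delta_n\to0$ and $n\Delta_n\to\infty$. Sauri \cite{S25} extends their theory to
\[
\Psi_t(g)=\int_0^tg(a(s))\dd s,\qquad \Lambda_t(g)=\int_t^\infty g(a(s))\dd s,
\]
which enter the asymptotic variance of that estimator and a statistic for finite-range dependence. His central limit theorems (CLTs) have rate $\sqrt{n\Delta_n}$. They require a Lipschitz trawl function with polynomially decaying derivative, more than four moments, and $n\Delta_n^3\to0$. For $\Lambda(g)$ with $g(x)=|x|^p$ they also require $p>3$, or else $p\ge2$ and a lag window whose admissible range depends on the memory. The condition $n\Delta_n^3\to0$ makes the rate $\mathrm o(n^{1/3})$. This paper asks how much more can be learned from $n$ observations, on a regular grid or at any other times.

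The closest lower bound that we know of is due to Goldenshluger \cite{G16}. It concerns the derivative of a general Gaussian covariance function observed on a regular grid. Irregular sampling is a classical remedy for aliasing \cite{SS60}, and covariance functions have been estimated non-parametrically from irregular samples \cite{HFH94,M83}. In geostatistics, nested designs with several spacings go back to \cite{YM37}, and optimal designs for parametric variograms are studied in \cite{MZ99}. We are not aware of earlier minimax results for a trawl function, or for its functionals, in which the design is also optimised.

\subsection*{Main contributions}

We first give designs made of equidistant blocks with dyadic spacings. With four moments, and no smoothness or decay beyond the definition of a trawl function, they yield functional CLTs at rate $\sqrt n$ for $\Psi(g)$ and $\Lambda(g)$ (Theorem \ref{th:clt}). Every power $p>1$ is covered by a suitable member of the family. The same designs estimate $a$ on bounded intervals with integrated squared error $\mathrm O((\log n)^2/n)$ (Theorem \ref{th:a}).

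Our main results are lower bounds that hold for all designs at once. For every seed with finite L\'evy measure, both rates are optimal, including the logarithm, and no finite degree of smoothness improves them (Theorem \ref{th:lower}). For Gaussian seeds we determine the exact asymptotic minimax risk for $a$, and show that geometric sampling attains it (Theorem \ref{th:sharp}). Smoothness affects only the constant.

Finally, we locate the limit of equidistant sampling (Theorem \ref{th:equi}). For Lipschitz trawl functions, the rate $\sqrt{n\Delta_n}$ can be attained uniformly exactly when $n\Delta_n^5$ is bounded. For seeds with finite L\'evy measure, the rates for a non-linear functional $\Psi_t(g)$ are therefore as follows.
\begin{center}
\begin{tabular}{lccc}
 & CLT in \cite{S25} & best equidistant design & best design\\ \hline
Lipschitz $a$ & $\mathrm o(n^{1/3})$ & $n^{2/5}$ & $n^{1/2}$\\
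arbitrary $a$ & not covered & $n^{1/3}$ & $n^{1/2}$
\end{tabular}
\end{center}
These gains are measured in the number of observations. For such seeds, Theorem \ref{th:lower} also shows that the square root of the time span cannot be exceeded.

\subsection*{Outline of the paper}

Section \ref{sec:prelim} fixes the notation. Section \ref{sec:results} defines the estimators and states the theorems, and Section \ref{sec:proofs} proves them. The appendix computes the mean and variance of the statistic used with geometric sampling.

\section{Preliminaries}\label{sec:prelim}

Let $L$ be a homogeneous L\'evy basis on $\R^2$ with seed $L'$ and L\'evy measure $\nu$. Thus $L$ takes independent values on disjoint sets, and the cumulant function of $L(S)$ is $\Leb(S)$ times that of $L'$. We assume throughout that
\[
\Var(L')=1,\qquad \Kf:=\int x^4\nu(\mathrm dx)<\infty .
\]
A trawl function is a continuous, non-increasing, integrable map $a:[0,\infty)\to[0,\infty)$. The trawl process is $X_t=L(A_t)$, where $A_t=\{(x,y):x\le t,\ 0\le y\le a(t-x)\}$. We write
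\[
V(s)=\int_0^sa(u)\dd u=\tfrac12\E(X_s-X_0)^2,\qquad \ainv(y)=\Leb\{s:a(s)>y\}.
\]
The class $\mathcal A_0(M)$ consists of the trawl functions with $a(0)\le M$ and $\int a\le M$, and $\mathcal A_1(M)$ of those that are also $M$-Lipschitz. On these classes $\ainv(y)\le M/y$.

A \textit{design} is a deterministic vector $\bt=(t_0<\dots<t_N)$ of observation times, and its \textit{span} is $T=t_N-t_0$. The set of designs with $N\le n$ is denoted by $\mathfrak D_n$.

Let $\mathfrak G$ be the set of $g\in\mathcal C^1([0,\infty))$ such that $g'$ is absolutely continuous on bounded intervals. For $0<\kappa\le1$, put
\[
\mathfrak G_\kappa=\Big\{g\in\mathfrak G:\ g(0)=g'(0)=0,\ \int_0^1y^{-\kappa}|g''(y)|\dd y<\infty\Big\}.
\]
In particular, $x^p\in\mathfrak G_\kappa$ if $p>1+\kappa$. We denote by $\mathcal C_\kappa$ the separable Banach space of continuous functions $u$ on $[0,\infty)$ with $u(s)=\mathrm o(s^\kappa)$ at infinity, normed by $\|u\|_\kappa=\sup_s(1+s)^{-\kappa}|u(s)|$. Finally, $\tau(x)=(1-|x|)_+$ is the tent function, $\mathcal Fu(\omega)=\int e^{-\mathbf i\omega x}u(x)\dd x$, and $\Rightarrow$ denotes weak convergence.

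\section{Estimation under general sampling designs}\label{sec:results}

For $\Delta>0$ and integers $l\ge1$, set
\[
e_\Delta(l)=2V(l\Delta)-V((l-1)\Delta)-V((l+1)\Delta),\qquad
V_\Delta(s)=\frac12\sum_{l\text{ odd}}e_\Delta(l)\,\tau(s/\Delta-l).
\]
The function $V_\Delta$ is the difference between the linear interpolants of $V$ with meshes $\Delta$ and $2\Delta$. Since $V$ is bounded,
\begin{equation}\label{eq:interp}
\sum_{j\ge0}V_{2^j\Delta}\ \text{ is the linear interpolant of $V$ with mesh $\Delta$.}
\end{equation}
On the other hand, $-e_\Delta(l)$ is the autocovariance at lag $l$ of the increments of $X$ over steps of length $\Delta$. In other words, the Haar coefficients of $a$ are multiples of odd-lag autocovariances of increments. Given a block of $2m$ consecutive increments $\delta_1,\dots,\delta_{2m}$ with step $\Delta$, we therefore put
\[
\hat e_\Delta(l)=-\frac1m\sum_{k=1}^m\delta_k\delta_{k+l},\qquad
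\hat V_\Delta(s)=\frac12\sum_{l\le m,\ l\text{ odd}}\hat e_\Delta(l)\,\tau(s/\Delta-l),
\]
with $\hat V_\Delta=0$ if $m=0$.

As in multilevel Monte Carlo \cite{Giles}, each term of the telescoping sum receives its own share of the sample. Fix $\gamma\in(0,2)$. Let $\pi_j$, $j\in\mathbb Z$, be proportional to $\min(2^{j/2},2^{-\gamma j})$, with $\sum_j\pi_j=1/4$. Put $J=\lceil\log_2n\rceil$ and
\[
m_j=\Big\lfloor n\pi_j+\frac n{4J}\one_{j<0}\Big\rfloor,\qquad j\ge-J.
\]
The \textit{dyadic design} consists of consecutive blocks, of which the $j$th has $2m_j$ steps of length $2^j$. It belongs to $\mathfrak D_n$. Its span is $\mathrm O(n)$ if $\gamma>1$, and $\mathrm O(n^{1/\gamma})$ if $\gamma<1$. We set $\hat V=\sum_{j\ge-J}\hat V_{2^j}$, and let $\hat a$ be the right derivative of $\hat V$.

To estimate the functionals, we express them through $V$. For $a\in\mathcal A_0(M)$ and $y>0$,
\[
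\int_0^t(a(s)-y)_+\dd s=F_t(y;V),\qquad\text{where }\ F_t(y;u):=\max_{0\le s\le t\wedge(M/y)}\{u(s)-ys\},
\]
because the maximum is attained at $t\wedge\ainv(y)$. This is the duality behind Grenander's estimator \cite{Gren}. Taylor's formula now gives, for $g\in\mathfrak G$,
\begin{equation}\label{eq:dual}
\Psi_t(g)=g(0)t+g'(0)V(t)+\int_0^Mg''(y)F_t(y;V)\dd y .
\end{equation}
We define $\hat\Psi_t(g)$ by replacing $V$ with $\hat V$ in \eqref{eq:dual}. If $g\in\mathfrak G_\kappa$, the first two terms are absent, $t=\infty$ is allowed, and we put $\hat\Lambda_t(g)=\hat\Psi_\infty(g)-\hat\Psi_t(g)$.

\subsection{Limit theorems for the dyadic design}

Let $c_j(0)=2V(2^j)$ and $c_j(\pm l)=-e_{2^j}(l)$. Let $(\zeta_{j,l})$ be a centred Gaussian array, independent over $j\in\mathbb Z$, with
\begin{equation}\label{eq:bartlett}
\E(\zeta_{j,l}\zeta_{j,l'})=\sum_{k\in\mathbb Z}\big[c_j(k)c_j(k+l'-l)+c_j(k+l')c_j(k-l)\big]+\Kf|c_j(l)|\one_{l=l'}.
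\end{equation}
The limit processes are
\begin{align*}
G(s)&=\frac12\sum_{j\in\mathbb Z}\pi_j^{-1/2}\sum_{l\text{ odd}}\zeta_{j,l}\,\tau(2^{-j}s-l),\\
Z_t&=g'(0)G(t)+\int_0^{a(0)}g''(y)\,G(t\wedge\ainv(y))\dd y .
\end{align*}
Proposition \ref{pr:V} shows that the series converges. Both processes are continuous, centred and Gaussian.

\begin{theorem}\label{th:clt}
Let $a\in\mathcal A_0(M)$, and use the dyadic design with parameter $\gamma$.
\begin{enumerate}
\item If $g\in\mathfrak G$ and $R<\infty$, then $\sqrt n(\hat\Psi(g)-\Psi(g))\Rightarrow Z$ in $\mathcal C([0,R])$.
\item If $g\in\mathfrak G_\kappa$ with $\gamma/2<\kappa\le1$, then $\sqrt n(\hat\Lambda(g)-\Lambda(g))\Rightarrow Z_\infty-Z$ in $\mathcal C([0,\infty])$.
\end{enumerate}
In both cases the supremum of the squared estimation error has expectation $\mathrm O(1/n)$, uniformly over $\mathcal A_0(M)$.
\end{theorem}

\begin{theorem}\label{th:a}
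Use the dyadic design and let $R<\infty$. There is a constant $C$ such that, for all large $n$,
\[
\sup_{a\in\mathcal A_0(M)}\E\int_0^R(\hat a(s)-a(s))^2\dd s+\sup_{a\in\mathcal A_1(M)}\sup_{s\le R}\E(\hat a(s)-a(s))^2\le C\frac{(\log n)^2}n .
\]
\end{theorem}

\begin{remark}
The second part of Theorem \ref{th:clt} applies to $x^p$ for $p>1+\gamma/2$. Thus $\gamma=3/2$ covers every $p\ge2$ with a span of order $n$, and any $p>1$ is reached by taking $\gamma$ small. For $p<1$ the functional can be infinite.

The longer span needed for $p$ near $1$ is unavoidable. Take two trawl functions $b_1,b_2\in\mathcal A_0(M)$ that agree on $[0,1]$, have the same integral, and satisfy $\int b_1^p\ne\int b_2^p$. For $T\ge1$ the functions $T^{-1}b_i(\cdot/T)$ have the same autocovariance on $[0,T]$. Hence no design of span $T$ distinguishes them (see Section \ref{sec:est}). Their functionals differ by a multiple of $T^{1-p}$, so a uniform rate $\sqrt n$ forces $T\ge cn^{1/(2p-2)}$.
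\end{remark}

\subsection{Lower bounds for arbitrary designs}

The lower bounds are local, and they allow the estimator to know the law of the seed and the centre $a_0$ of the neighbourhood.

\begin{assumption}\label{as:a}
The trawl function $a_0$ satisfies $a_0(s)=\int_s^\infty\phi_0(u)\dd u$, where $\phi_0$ is continuous, bounded and strictly positive on $[0,\infty)$.
\end{assumption}

Fix $R,\varepsilon>0$ and an integer $r\ge0$. Let $\mathcal N_r$ be the set of trawl functions $a$ such that $a-a_0$ vanishes outside $(0,R)$, is of class $\mathcal C^r$, and has derivatives of orders $0,\dots,r$ bounded by $\varepsilon$. For $M$ large, $\mathcal N_r\subset\mathcal A_{r\wedge1}(M)$. To treat $\Psi$ and $\Lambda$ together, we consider
\[
\Theta(a)=\int_t^{t'}g(a(s))\dd s,\qquad0\le t<t'\le\infty .
\]

\begin{assumption}\label{as:g}
The function $g\in\mathfrak G$ is of class $\mathcal C^2$ on $(0,\infty)$, $g(a_0)$ is integrable on $(t,t')$, and $g''(a_0(s))\ne0$ for some $s\in(t,t'\wedge R)$.
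\end{assumption}

For a design $\bt$, put
\[
\mathcal R_r(\Theta;\bt)=\inf_{\tilde\Theta}\sup_{a\in\mathcal N_r}\E(\tilde\Theta-\Theta(a))^2,\qquad
\mathcal R_r(a;\bt)=\inf_{\tilde a}\sup_{a\in\mathcal N_r}\E\int_0^R(\tilde a(s)-a(s))^2\dd s,
\]
where the infima run over all estimators based on $(X_{t_i})_{i\le N}$. The risk $\mathcal R_r(a(s);\bt)$ for the value at a point $s$ is defined in the same way.

\begin{theorem}\label{th:lower}
Suppose that $\nu(\R)<\infty$ and that Assumption \ref{as:a} holds. Let $r\ge0$ and $0<s<R$. There is $c>0$ such that, for all large $n$ and every $\bt\in\mathfrak D_n$,
\[
\mathcal R_r(a;\bt)\ge c\frac{(\log n)^2}n,\qquad\mathcal R_r(a(s);\bt)\ge c\frac{(\log n)^2}n .
\]
Under Assumption \ref{as:g} we also have $\mathcal R_r(\Theta;\bt)\ge c/\min(n,1+T)$, where $T$ is the span of $\bt$.
\end{theorem}

\begin{theorem}\label{th:sharp}
Suppose that $L'$ is Gaussian, that $r\ge1$, and that $a_0\in\mathcal C^r$ satisfies Assumption \ref{as:a}. Then
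\[
\lim_{n\to\infty}\ \frac n{(\log n)^2}\ \inf_{\bt\in\mathfrak D_n}\mathcal R_r(a;\bt)=\frac{3R\,a_0(0)^2}{2\pi^2r^2}.
\]
The limit is attained along designs in which all but $\mathrm o(n)$ of the observation times form a geometric progression.
\end{theorem}

\begin{remark}
The constant depends neither on the memory of $X$ nor on the radius $\varepsilon$. The logarithm has the following origin. Every design has a total of $\mathrm O(n)$ units of Fisher information to divide among the Fourier coefficients of $a'$. If the $k$th receives $\mathcal I_k$, the error for $a$ is about $\sum_kk^{-2}/\mathcal I_k$, which is at least $(\sum_k1/k)^2/\sum_k\mathcal I_k$.

Theorems \ref{th:lower} and \ref{th:sharp} make no claim about seeds of infinite activity, or about times chosen sequentially from the data. We also do not claim that the variance in Theorem \ref{th:clt} is the smallest possible.
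\end{remark}

\subsection{Equidistant designs}

\begin{theorem}\label{th:equi}
Let Assumptions \ref{as:a} and \ref{as:g} hold, put $\beta=\max(1,2r)$, and let $\bt=(k\Delta)_{k=0}^n$. The constants below do not depend on $n$ or $\Delta$.
\begin{enumerate}
\item For every seed, $\mathcal R_r(\Theta;\bt)\ge c\min(1,\Delta^{2\beta})$. If $\nu(\R)<\infty$ and $n$ is large, then $\mathcal R_r(\Theta;\bt)\ge cn^{-2\beta/(2\beta+1)}$ for every $\Delta>0$.
\item Let $r\in\{0,1\}$, and suppose that $t'<\infty$ or that $g\in\mathfrak G_\kappa$ for some $\kappa>1/2$. Then some estimator of $\Theta$ has mean squared error at most $C((n\Delta)^{-1}+\Delta^{2\beta})$, uniformly over $\mathcal A_r(M)$.
\end{enumerate}
\end{theorem}

For $r=1$ the theorem says that, as far as the rate $\sqrt{n\Delta_n}$ is concerned, the condition $n\Delta_n^3\to0$ can be weakened to $n\Delta_n^5=\mathrm O(1)$ and no further.

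\section{Proofs}\label{sec:proofs}

We start with moment bounds for quadratic forms in the increments, and deduce Theorems \ref{th:clt} and \ref{th:a}. We then bound the Fisher information of an arbitrary design, which leads to Theorems \ref{th:lower} and \ref{th:sharp}. Theorem \ref{th:equi} is proved last. The constants $c,C>0$ may change from line to line. They never depend on $n$, on the design, or on the member $a$ of the class under consideration. We use several times that, for symmetric matrices,
\begin{equation}\label{eq:trace}
0\preceq\mathbf A\preceq\mathbf A'\quad\Longrightarrow\quad\tr(\mathbf{WAWA})\le\tr(\mathbf{WAWA}')\le\tr(\mathbf{WA}'\mathbf{WA}').
\end{equation}

\subsection{Preliminary estimates and decompositions}\label{sec:est}

We use the standard partition of the trawl sets into slices (cf.\ \cite{LV,SV}), here for an arbitrary design. Put $I_0=(-\infty,t_0]$, $I_k=(t_{k-1},t_k]$ for $1\le k\le N$, and $I_{N+1}=(t_N,\infty)$. For $0\le k<k'\le N+1$, let
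\[
S_{kk'}=\{(x,y):y>0,\ x\in I_k,\ x+\ainv(y)\in I_{k'}\},\qquad e_{kk'}=\Leb(S_{kk'}).
\]
The slices are disjoint, and $X_{t_i}=\sum_{k\le i<k'}L(S_{kk'})$ almost surely. The identities $\varGamma(t_{i'}-t_i)=\sum_{k\le i,\,k'>i'}e_{kk'}$, $i\le i'$, determine their areas. Hence the law of the sample depends on $a$ only through the numbers $\varGamma(t_{i'}-t_i)$. If $a(s)=\int_s^\infty\phi$, then
\begin{equation}\label{eq:area}
e_{kk'}=\int_{I_k}\int_{I_{k'}}\phi(u-x)\dd u\dd x .
\end{equation}

For a slice $S$, let $\xi_S=L(S)-\E L(S)$. For $1\le k\le N$,
\begin{equation}\label{eq:incr}
\delta_k:=X_{t_k}-X_{t_{k-1}}=\sum_S\iota_k(S)\xi_S,\qquad\iota_k(S_{ii'})=\one_{k=i}-\one_{k=i'} .
\end{equation}
Thus each slice enters at most two increments. We write $v_k=\Var(\delta_k)=2V(|I_k|)$. Within a block of step $\Delta$ we have $e_{k,k+l}=e_\Delta(l)$. For $a\in\mathcal A_0(M)$, monotonicity and telescoping give
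\begin{equation}\label{eq:ebounds}
0\le e_\Delta(l)\le\int_{(l-1)\Delta}^{l\Delta}a\le M\min(\Delta,1/l),\qquad\sum_{l\ge1}e_\Delta(l)=V(\Delta)\le M\min(1,\Delta).
\end{equation}

\begin{lemma}\label{le:var}
For every design, the covariance matrix of $(\delta_k)$ is at most $2\,\mathrm{diag}(v_k)$. Moreover, for all real weights $w_{kk'}$,
\[
\Var\Big(\sum_{k<k'}w_{kk'}\delta_k\delta_{k'}\Big)\le\sum_{k<k'}w_{kk'}^2(4v_kv_{k'}+\Kf e_{kk'}).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:incr}, $\Var(\sum_kx_k\delta_k)=\sum_S\Leb(S)(\sum_k\iota_k(S)x_k)^2\le2\sum_kv_kx_k^2$. Let $\mathbf\Sigma$ be the covariance matrix, and $\mathbf W$ the symmetric matrix of weights with zero diagonal. The variance of the quadratic form equals $\frac12\tr(\mathbf{W\Sigma W\Sigma})$ plus the fourth cumulant terms. By \eqref{eq:trace}, the first part is at most $4\sum_{k<k'}w_{kk'}^2v_kv_{k'}$. For $k<k'$ and $i<i'$, a slice enters all of $\delta_k,\delta_{k'},\delta_i,\delta_{i'}$ only if $(k,k')=(i,i')$. Their joint cumulant is then $\Kf e_{kk'}$, and it is zero otherwise.
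\end{proof}

\begin{lemma}\label{le:max}
Let $a\in\mathcal A_0(M)$. For a block of $2m$ steps of length $\Delta$ and $1\le d\le m$,
\[
\E\max_{l\le d}(\hat e_\Delta(l)-e_\Delta(l))^2\le C\log(2d)\min(1,\Delta)/m .
\]
\end{lemma}

\begin{proof}
Take the block itself as the design, and put $v=2V(\Delta)\le2M\min(1,\Delta)$. By \eqref{eq:incr},
\[
m(\hat e_\Delta(l)-e_\Delta(l))=\sum_{k\le m}\big(\xi_{S_{k,k+l}}^2-e_\Delta(l)\big)-\sum_{S\ne S'}x_{SS'}(l)\xi_S\xi_{S'},
\]
where $x_{SS'}(l)=\sum_{k\le m}\iota_k(S)\iota_{k+l}(S')$. The second moments of the first sum add up, over all $l$, to at most $m\sum_l(\Kf e_\Delta(l)+2e_\Delta(l)^2)\le Cmv$.

For the second sum we use decoupling \cite{dlPG}. Let $(\xi'_S)$ be an independent copy of $(\xi_S)$, with increments $\delta'_k$, and let $\mathcal S$ be a uniformly random set of slices. The sum over $S\ne S'$ is four times the average over $\mathcal S$ of the sum over $S\in\mathcal S$, $S'\notin\mathcal S$. In the latter sum, $\xi_{S'}$ can be replaced by $\xi'_{S'}$ without changing the joint law in $l$. The result is a conditional expectation of $\sum_{S,S'}x_{SS'}(l)\xi_S\xi'_{S'}$. Jensen's inequality therefore gives
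\[
\E\max_{l\le d}\Big(\sum_{S\ne S'}x_{SS'}(l)\xi_S\xi_{S'}\Big)^2\le16\,\E\max_{l\le d}\Big(\sum_S\xi_Sz_S(l)\Big)^2,\qquad z_S(l)=\sum_{k\le m}\iota_k(S)\delta'_{k+l}.
\]
Condition on $\xi'$, symmetrise, and apply the sub-Gaussian maximal inequality to the random signs. This bounds the right-hand side by $C\log(2d)\,\E\max_l\sum_S\xi_S^2z_S(l)^2$. With $Y_k=\sum_S|\iota_k(S)|\xi_S^2$, we have for every $l\le m$
\[
\sum_S\xi_S^2z_S(l)^2\le2\sum_{k\le m}Y_k(\delta'_{k+l})^2\le\sum_{k\le m}Y_k^2+\sum_{k\le2m}(\delta'_k)^4 .
\]
Both $\E Y_k^2$ and $\E\delta_k^4$ are at most $\Kf v+3v^2\le Cv$, and the lemma follows.
\end{proof}

\begin{lemma}\label{le:level}
Let $a\in\mathcal A_0(M)$, $0<\kappa\le1$ and $q(\Delta)=\min(\Delta^{1/3},\Delta^{-\kappa})$. For every $m\ge0$,
\[
\E\|\hat V_\Delta-V_\Delta\|_\kappa^2\le Cq(\Delta)^2/(m+1).
\]
\end{lemma}

\begin{proof}
The tents with odd $l$ do not overlap. Moreover $\tau(s/\Delta-l)\le\min(1,s/(l\Delta))$, so $\|\tau(\cdot/\Delta-l)\|_\kappa\le(1+l\Delta)^{-\kappa}$. Split the lags into the ranges $2^i\le l<2^{i+1}$. By Lemma \ref{le:max}, the terms with $2^{i_0}\le l\le m$ have expected squared norm at most
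\begin{equation}\label{eq:shell}
\frac{C\min(1,\Delta)}m\sum_{i\ge i_0}\frac{i+1}{(1+2^i\Delta)^{2\kappa}} .
\end{equation}
For $i_0=0$ the sum is $\mathrm O(\Delta^{-2\kappa})$ if $\Delta\ge1$, and $\mathrm O(\log^2(e/\Delta))$ otherwise. By \eqref{eq:ebounds}, the omitted terms $l>m$ have squared norm at most
\begin{equation}\label{eq:omit}
M^2\min\big(\Delta,(m+1)^{-1}\big)^2(1+\Delta)^{-2\kappa}\le Cq(\Delta)^2/(m+1).
\end{equation}
The two bounds prove the lemma.
\end{proof}

\subsection{Proof of Theorems \ref{th:clt} and \ref{th:a}}

\begin{proposition}\label{pr:V}
Let $\gamma/2<\kappa\le1$. For the dyadic design, $\E\|\hat V-V\|_\kappa^2\le C/n$ on $\mathcal A_0(M)$, and $\sqrt n(\hat V-V)\Rightarrow G$ in $\mathcal C_\kappa$.
\end{proposition}

\begin{proof}
\textbf{Step 1: Moment bound.} By \eqref{eq:interp}, $\sum_{j\ge-J}V_{2^j}$ is uniformly within $M/n$ of $V$. Since $m_j+1\ge n\pi_j$, Lemma \ref{le:level} gives
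\begin{equation}\label{eq:summable}
\big(n\,\E\|\hat V_{2^j}-V_{2^j}\|_\kappa^2\big)^{1/2}\le Cq(2^j)\pi_j^{-1/2}\le C\min\big(2^{j/12},2^{-(\kappa-\gamma/2)j}\big).
\end{equation}
This is summable over $j\in\mathbb Z$, and the first claim follows.

\textbf{Step 2: Finitely many coefficients.} We show that, jointly for any finite set of pairs $(j,l)$,
\begin{equation}\label{eq:fdd}
\sqrt{m_j}\,(\hat e_{2^j}(l)-e_{2^j}(l))\Rightarrow\zeta_{j,l}.
\end{equation}
Cutting the trawl set at height $\eta>0$ gives $X=X'+X''$, where $X'$ and $X''$ are independent trawl processes with trawl functions $(a-\eta)_+$ and $a\wedge\eta$. The process $X'$ is $\ainv(\eta)$-dependent. Our statistics use only the first $m_j+\mathrm O(1)$ of the $2m_j$ steps in block $j$. So, for $X'$ and large $n$, statistics from different blocks are independent. Within a block we apply the CLT for stationary finitely dependent sequences \cite[Theorem 6.4.2]{BD} and the Cram\'er--Wold device. With the cumulants found in the proof of Lemma \ref{le:var}, this gives \eqref{eq:fdd} for $X'$, with covariance \eqref{eq:bartlett} computed from $X'$.

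The increments of $X''$ at level $j$ have variance $v''\le2^{j+1}\eta$. By Lemma \ref{le:var}, the sum $\sum_{k\le m_j}\delta''_k\delta''_{k+l}$ has variance $\mathrm O(\eta m_j)$. The same holds for the two mixed sums, by conditioning on $X'$ and using the first part of that lemma. Finally, the autocovariance sequences of the increments of $X$ and $X'$ differ by $2v''$ in $\ell^1$. Letting $\eta\to0$ proves \eqref{eq:fdd}, by \cite[Theorem 3.2]{Bill}.

\textbf{Step 3: Approximation.} Let $G_{n,i}$ and $G_i$ be the parts of the expansions of $\sqrt n(\hat V-V)$ and $G$ with $|j|\le i$ and $l<2^i$. Since $m_j/n\to\pi_j$, Step 2 gives $G_{n,i}\Rightarrow G_i$, jointly for finitely many $i$. Use \eqref{eq:shell} and the left-hand side of \eqref{eq:omit} for each fixed $j$, and dominate the sum over $j$ by \eqref{eq:summable}. This yields
\[
\lim_{i\to\infty}\limsup_{n\to\infty}\E\|\sqrt n(\hat V-V)-G_{n,i}\|_\kappa^2=0 .
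\]
By Fatou's lemma, $(G_i)$ is a Cauchy sequence in $L^2(\Omega;\mathcal C_\kappa)$, and its limit defines $G$. Another application of \cite[Theorem 3.2]{Bill} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:clt}]
In the first part take $\kappa=1$. For $u,u'\in\mathcal C_\kappa$,
\begin{equation}\label{eq:lip}
|F_t(y;u)-F_t(y;u')|\le\big(1+t\wedge(M/y)\big)^\kappa\|u-u'\|_\kappa .
\end{equation}
In both parts, the supremum over the relevant $t$ of the factor on the right is integrable against $|g''(y)|\dd y$ on $(0,M)$. So \eqref{eq:dual} defines a Lipschitz map from $\mathcal C_\kappa$ to $\mathcal C([0,R])$ or $\mathcal C([0,\infty])$. The moment bound now follows from Proposition \ref{pr:V}.

We next show that this map is Hadamard differentiable at $V$. Let $u_n\to u$ in $\mathcal C_\kappa$ and $\eta_n\downarrow0$. For all but countably many $y>0$, the function $s\mapsto V(s)-ys$ increases strictly up to $\ainv(y)$ and decreases strictly afterwards. Fix such a $y$, and let $s_n(t)$ attain the maximum in $F_t(y;V+\eta_nu_n)$. Comparing the two maximisers gives
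\[
u_n(t\wedge\ainv(y))\le\frac{F_t(y;V+\eta_nu_n)-F_t(y;V)}{\eta_n}\le u_n(s_n(t)).
\]
At $s_n(t)$, the function $V(s)-ys$ is within $\mathrm O(\eta_n)$ of its maximum over $[0,t\wedge(M/y)]$. By compactness of $[0,M/y]$ and uniqueness of the maximiser, $s_n(t)\to t\wedge\ainv(y)$ uniformly in $t$. Hence the difference quotient converges to $u(t\wedge\ainv(y))$ uniformly in $t$. By \eqref{eq:lip} and dominated convergence, we may integrate this limit against $g''(y)\dd y$. The theorem follows from Proposition \ref{pr:V} and the delta method \cite[Theorem 20.8]{vdV}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:a}]
Let $l_j(s)$ be the odd integer $l$ with $(l-1)2^j\le s<(l+1)2^j$. By \eqref{eq:interp} and the continuity of $a$, we have the Haar expansion
\[
a(s)=\sum_{j\in\mathbb Z}\pm2^{-j-1}e_{2^j}(l_j(s)).
\]
The estimator $\hat a(s)$ estimates without bias the terms with $j\ge-J$ and $l_j(s)\le m_j$, and omits the others.

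\textit{Variance.} Lemma \ref{le:var}, applied to the whole design, gives
\[
\Var(\hat a(s))\le C\sum_{j:\,m_j\ge1}\frac{4^{-j}}{m_j}\big(V(2^j)^2+e_{2^j}(l_j(s))\big).
\]
The levels $j\ge0$ contribute at most $Cn^{-1}\sum_{j\ge0}2^{(\gamma-2)j}\le C/n$. For each of the $J$ negative levels, $m_j\ge n/(8J)$ and $V(2^j)^2\le M^24^j$. By \eqref{eq:ebounds}, $\int_0^\infty e_{2^j}(l_j(s))\dd s\le2M4^j$. On $\mathcal A_1(M)$ we also have $e_{2^j}(l)\le M4^j$ for every $l$. Thus the integrated variance on $\mathcal A_0(M)$ and the pointwise variance on $\mathcal A_1(M)$ are $\mathrm O(J^2/n)$.

\textit{Bias.} Let $j_0$ be the least integer with $2^{j_0}\ge16RJ/n$, and let $j_1$ be the largest $j$ with $m_j\ge1$. For $s\le R$ we have $l_j(s)\le1+2^{-j}R$, and $l_j(s)=1$ once $2^{j+1}>R$. So for large $n$, no term with $j_0\le j\le j_1$ is omitted. The terms with $j>j_1$ add up to an average of $a$ over an interval of length $2^{j_1+1}$, which is $\mathrm O(n^{-1/\gamma})=\mathrm O(n^{-1/2})$. By orthogonality and \eqref{eq:ebounds}, the omitted terms with $j<j_0$ have squared $L^2$ norm at most $\sum_{j<j_0}2^{-j-1}V(2^j)^2\le CJ/n$. On $\mathcal A_1(M)$ their sum is bounded pointwise by $M2^{j_0}\le CJ/n$.
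\end{proof}

\subsection{Proof of Theorems \ref{th:lower} and \ref{th:sharp}}

We perturb a trawl function $a(s)=\int_s^\infty\phi$ to $a-\theta B'$, where $B\in\mathcal C_c^\infty(0,R)$. This changes $\phi$ to $\phi+\theta B''$ and $\varGamma$ to $\varGamma+\theta B(|\cdot|)$. It leaves $\int a$ unchanged.

If $\nu(\R)<\infty$, then $L$ is the sum of a drift, a Gaussian basis and an independent compound Poisson basis. The \textit{enlarged experiment} reveals the Gaussian part of $(X_{t_i})_{i\le N}$ and the number of Poisson points in each slice. The sample can be generated from these data by a randomisation that does not involve $\theta$. Since our losses are convex, it suffices to prove lower bounds in the enlarged experiment. Let $\mathcal I(B)$ be its Fisher information for $\theta$ at $\theta=0$.

For $\alpha>0$, let $u_0,\dots,u_N$ be the orthonormal functions obtained by normalising $e^{\alpha x}\one_{I_i}(x)$ in $L^2(\R)$. Spectral densities are normalised by $\varGamma(h)=(2\pi)^{-1}\int e^{\mathbf i\omega h}f(\omega)\dd\omega$.

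\begin{lemma}\label{le:info}
Let $\bt\in\mathfrak D_n$ have span $T$.
\begin{enumerate}
\item Suppose that a stationary Gaussian process has spectral density $f(\omega)\ge\sigma^2/(\alpha^2+\omega^2)$, and put $\psi=\alpha^2B-B''$. The information in its values at $\bt$ for the covariance perturbation $\theta B(|\cdot|)$ is at most
\[
\frac1{2\sigma^4}\sum_{i,i'=0}^N\langle\psi(|\cdot|)*u_i,u_{i'}\rangle^2 .
\]
\item Suppose that $\nu(\R)<\infty$, that $\phi>0$, and that $\phi\ge c_0>0$ on $[0,3R]$. There is a function $D\ge0$, depending only on $\bt$ and $R$, with $\int D\le4\pi(n+1)$ and $D\le C(1+T)$, such that
\[
\mathcal I(B)\le C\int_\R(1+\omega^2)^2|\mathcal FB(\omega)|^2D(\omega)\dd\omega .
\]
Here $C$ depends only on $c_0$, $R$ and $\nu(\R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The information equals $\frac12\tr((\mathbf\Sigma^{-1}\mathbf B)^2)$, where $\mathbf\Sigma$ is the covariance matrix of the sample and $\mathbf B_{ii'}=B(|t_i-t_{i'}|)$. Let $\mathbf K$ be the Gram matrix of the functions $k_i(x)=e^{\alpha(x-t_i)}\one_{x\le t_i}$. Since $\mathcal Fk_i(\omega)=e^{-\mathbf i\omega t_i}/(\alpha-\mathbf i\omega)$, Plancherel's theorem gives
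\[
\mathbf\Sigma\succeq\sigma^2\mathbf K\succ0,\qquad\mathbf B_{ii'}=\langle\psi(|\cdot|)*k_i,k_{i'}\rangle .
\]
By \eqref{eq:trace}, the information is at most $(2\sigma^4)^{-1}\tr((\mathbf K^{-1}\mathbf B)^2)$. This trace does not depend on the basis chosen for the span of the $k_i$, and $(u_i)$ is an orthonormal basis of that span.

2. The Gaussian and Poisson parts are independent, so their informations add. From $\varGamma(h)=\int_0^\infty(s-|h|)_+\phi(s)\dd s$ we obtain
\begin{equation}\label{eq:spec}
f(\omega)=\frac2{\omega^2}\int_0^\infty(1-\cos\omega s)\phi(s)\dd s\ge\frac{2c_0}{\omega^2}\Big(R-\frac{\sin\omega R}\omega\Big)\ge\frac c{1+\omega^2}.
\end{equation}
Apply part 1 with $\alpha=1$, and Bessel's inequality in $i'$. The Gaussian information is then at most
\[
C\sum_i\|\psi(|\cdot|)*u_i\|_{L^2}^2\le C\int(1+\omega^2)^2|\mathcal FB|^2\sum_i|\mathcal Fu_i|^2\dd\omega .
\]

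The counts are independent Poisson variables with means $\nu(\R)e_{kk'}$. Their information is $\nu(\R)\sum\dot e_{kk'}^2/e_{kk'}$, where $\dot e_{kk'}$ is given by \eqref{eq:area} with $B''$ in place of $\phi$. Let $I_k^+$ be the part of $I_k$ within distance $R$ of its right endpoint, and $I_{k'}^-$ the part of $I_{k'}$ within distance $R$ of its left endpoint. Denote their $L^2$-normalised indicators by $u_k^+$ and $u_{k'}^-$. Only $I_k^+\times I_{k'}^-$ contributes to $\dot e_{kk'}$. If $\dot e_{kk'}\ne0$, then $0\le u-x\le3R$ on this rectangle, so $e_{kk'}\ge c_0|I_k^+||I_{k'}^-|$. Consequently
\[
\sum_{k<k'}\frac{\dot e_{kk'}^2}{e_{kk'}}\le\frac1{c_0}\sum_{k=0}^N\sum_{k'=1}^{N+1}\langle B''*u_k^+,u_{k'}^-\rangle^2\le\frac1{2\pi c_0}\int\omega^4|\mathcal FB|^2\sum_{k=0}^N|\mathcal Fu_k^+|^2\dd\omega .
\]
Take $D=\sum_{i=0}^N(|\mathcal Fu_i|^2+|\mathcal Fu_i^+|^2)$. Its integral is $4\pi(N+1)$. The bound $|\mathcal Fu|\le\|u\|_{L^1}$ and the Cauchy--Schwarz inequality give $D\le2T+R+2$.
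\end{proof}

We use the van Trees inequality \cite{GL} in the following form. Let $\theta$ have the prior density $\rho^{-1}\cos^2(\pi\theta/(2\rho))$ on $[-\rho,\rho]$. Consider a regular model with Fisher information $\mathcal I_\theta$, such as our smooth Gaussian and Poisson families, and let $\Xi\in\mathcal C^1$. Then every estimator $\tilde\Xi$ satisfies
\begin{equation}\label{eq:vt}
\E(\tilde\Xi-\Xi(\theta))^2\ge\frac{(\E\,\Xi'(\theta))^2}{\E\,\mathcal I_\theta+\pi^2/\rho^2},
\end{equation}
where the expectations include the prior.

Both theorems rest on the same family of perturbations. Fix a non-zero $\chi\in\mathcal C_c^\infty(0,R)$ with $0\le\chi\le1$, and put
\[
\omega_k=\pi k/R,\quad\mathsf s_k(x)=\sqrt{2/R}\,\sin\omega_kx,\quad\mathsf c_k(x)=\sqrt{2/R}\,\cos\omega_kx,\quad B_k=-\omega_k^{-2}\chi\mathsf s_k .
\]
The rapid decay of $\mathcal F\chi$ implies
\begin{equation}\label{eq:local}
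(1+\omega^2)|\mathcal FB_k(\omega)|\le\frac C{(1+||\omega|-\omega_k|)^2},\qquad\text{so}\qquad\sup_\omega\sum_{k\ge1}(1+\omega^2)|\mathcal FB_k(\omega)|\le C .
\end{equation}
Let $K$ be the integer part of a positive power of $n$, to be chosen below, and set
\[
a_\theta=a_0-\sum_{\log n\le k\le K}\theta_kB_k',\qquad\rho^2=\frac{K\log n}n .
\]
The $\theta_k$ are independent with the prior above. We write $\mathcal I_\theta(B_k)$ for the information at $a_\theta$. The derivative of $\langle a_\theta,\mathsf c_k\rangle_{L^2(0,R)}$ with respect to $\theta_k$ is
\[
d_k=-\langle B_k',\mathsf c_k\rangle=\frac1{\pi k}\int\chi+\mathrm O(k^{-2}).
\]
Apply Bessel's inequality, then \eqref{eq:vt} in each coordinate conditionally on the others, and then the inequalities of Jensen and Cauchy--Schwarz. For every estimator $\tilde a$, this gives
\begin{equation}\label{eq:bayes}
\E\int_0^R(\tilde a-a_\theta)^2\ge\sum_k\frac{d_k^2}{\E\,\mathcal I_\theta(B_k)+\pi^2/\rho^2}\ge\frac{(1+\mathrm o(1))\big(\pi^{-1}\log K\int\chi\big)^2}{\E\sum_k\mathcal I_\theta(B_k)+\pi^2n/\log n}.
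\end{equation}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Since $\mathcal N_1\subset\mathcal N_0$, we may assume that $r\ge1$. Take $K=\lfloor n^{1/(2r+2)}\rfloor$. The $\mathcal C^r$ norm of $a_\theta-a_0$ is at most $C\rho K^r$, which tends to zero. So, for large $n$, every $a_\theta$ lies in $\mathcal N_r$ and satisfies the hypothesis of Lemma \ref{le:info}(2) with $c_0=\frac12\min_{[0,3R]}\phi_0$. That lemma and \eqref{eq:local} give $\sum_k\mathcal I_\theta(B_k)\le C\int D\le Cn$. The first bound now follows from \eqref{eq:bayes}.

For the second bound, choose $\chi=1$ near $s$, and put $B=\sum_{k\le K}\cos(\omega_ks)B_k$. For $|\theta|\le n^{-1/2}$ and $n$ large, the functions $a_0-\theta B'$ lie in $\mathcal N_r$, and the information is at most $Cn$ by \eqref{eq:local}. The series $\sum_kk^{-1}\cos(2\omega_ks)$ converges because $0<s<R$. Hence
\[
-B'(s)=\sqrt{2/R}\sum_{k\le K}\omega_k^{-1}\cos^2(\omega_ks)\ge c\log n,
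\]
and \eqref{eq:vt} with $\rho=n^{-1/2}$ gives the claim.

For the third bound, take a non-zero $B\ge0$ supported in a subinterval of $(t,t'\wedge R)$ on which $g''(a_0)\ne0$. The function $\Xi(\theta)=\Theta(a_0-\theta B')$ is $\mathcal C^1$ near zero, and $\Xi'(0)=-\int g''(a_0)\phi_0B\ne0$. For small $|\theta|$, the two bounds on $D$ give $\mathcal I_\theta(B)\le C\min(n,1+T)$. Apply \eqref{eq:vt} with $\rho=\rho_0\min(n,1+T)^{-1/2}$, where $\rho_0$ is a small constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
The first two steps prove the lower bound, and the third proves the upper bound.

\textbf{Step 1: The prior.} Fix $\eta\in(0,1)$. Take $K=\lfloor n^{(1-\eta)/(2r)}\rfloor$, and choose $\chi$ with $\int\chi\ge(1-\eta)R$. By \eqref{eq:spec} and the Riemann--Lebesgue lemma, the spectral density $f_0$ associated with $a_0$ is bounded below on bounded sets, and $\omega^2f_0(\omega)\to2a_0(0)$ at infinity. So we can fix $\alpha$ such that $f_0\ge(2-\eta)a_0(0)/(\alpha^2+\omega^2)$ everywhere. By \eqref{eq:local}, the perturbation changes $f_0$ by $\mathrm O(\rho/(1+\omega^2))$, and $\rho\to0$. Thus, for large $n$ and all $\theta$ in the support of the prior,
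\[
f_\theta(\omega)\ge\frac{\sigma^2}{\alpha^2+\omega^2},\qquad\sigma^2:=2(1-\eta)a_0(0).
\]
In particular, the Gaussian model is defined for all such $\theta$, even if $a_\theta$ is not monotone, and \eqref{eq:bayes} applies.

At a given point, each derivative of $a_\theta-a_0$ of order at most $r$ is a sum of independent centred variables. Their squared bounds add up to at most $C\rho^2K^{2r-1}\le Cn^{-\eta}\log n$. The derivatives up to order $r+1$ are bounded by $C\rho K^{r+1}\le Cn$. Hoeffding's inequality on a grid of mesh $n^{-2}$ therefore gives $\mathbb P(a_\theta\notin\mathcal N_r)=\mathrm o(1/n)$. We may restrict to estimators with values in $[0,a_0(0)]$, and the $a_\theta$ are uniformly bounded. Hence the right-hand side of \eqref{eq:bayes} is a lower bound for $\mathcal R_r(a;\bt)$, up to $\mathrm o(1/n)$.

\textbf{Step 2: The total information of a design.} Put $\psi_k=\alpha^2B_k-B_k''$. By Lemma \ref{le:info}(1),
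\[
\sum_k\mathcal I_\theta(B_k)\le\frac1{2\sigma^4}\sum_{i,i'}H_{ii'},\qquad H_{ii'}=H_{i'i}:=\sum_{k\ge\log n}\langle\psi_k(|\cdot|)*u_i,u_{i'}\rangle^2 .
\]
Fix $h>0$. Call $i$ \textit{short} if $|I_i|\le h$, and \textit{long} otherwise. All the terms $\mathrm o(1)$ below are uniform over designs and indices.

If $i$ is long, direct integration gives $|\mathcal Fu_i(\omega)|^2\le C_{\alpha,h}/(1+\omega^2)$. Bessel's inequality, \eqref{eq:local} and dominated convergence then yield
\[
\sum_{i'}H_{ii'}\le C\int\sum_{k\ge\log n}\frac1{(1+||\omega|-\omega_k|)^4}\,\frac{\mathrm d\omega}{1+\omega^2}=\mathrm o(1).
\]
So the pairs that contain a long index contribute $\mathrm o(n)$.

For short $i\le i'$, put $P_{ii'}(s)=\int u_i(x)u_{i'}(x+s)\dd x$. The inner product in $H_{ii'}$ equals $\int_0^R\psi_kP_{ii'}$ if $i<i'$, and twice that integral if $i=i'$. Since $\psi_k=-\chi\mathsf s_k+\mathrm O(1/k)$ uniformly, Bessel's inequality gives
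\[
\sum_{k\ge\log n}\Big(\int_0^R\psi_kP\Big)^2\le(1+\mathrm o(1))\int_0^RP^2,\qquad\text{uniformly in }P\in L^2(0,R).
\]
The function $P_{ii}$ is at most $1$ and vanishes beyond $h$. So $H_{ii}\le5h$ for large $n$.

Now let $i<i'$ be short, and let $x\le y$ be the lengths of the two intervals. We have $u_i\le e^{\alpha h}|I_i|^{-1/2}\one_{I_i}$, and likewise for $i'$. The cross-correlation of the two indicators is a trapezoid with squared $L^2$ norm $x^2y-x^3/3$. Hence
\begin{equation}\label{eq:pair}
\int P_{ii'}^2\le e^{4\alpha h}\Big(x-\frac{x^2}{3y}\Big)=e^{4\alpha h}\Big(\frac{x+y}3-\frac{(y-x)^2}{3y}\Big)\le e^{4\alpha h}\,\frac{|I_i|+|I_{i'}|}3 .
\end{equation}
Only intervals at distance less than $R$ from each other contribute. The short intervals within that distance on one side of a given interval have total length at most $R+h$. So the right-hand side of \eqref{eq:pair} adds up, over the contributing pairs $i<i'$, to at most $\frac23e^{4\alpha h}(R+h)n$. Altogether,
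\[
\sum_k\mathcal I_\theta(B_k)\le\frac n{2\sigma^4}\Big(\frac43e^{4\alpha h}(R+h)+5h+\mathrm o(1)\Big).
\]
Insert this into \eqref{eq:bayes}. Letting $n\to\infty$, then $h\to0$, and then $\eta\to0$, we obtain
\[
\liminf_{n\to\infty}\frac n{(\log n)^2}\inf_{\bt\in\mathfrak D_n}\mathcal R_r(a;\bt)\ge\Big(\frac R{2\pi r}\Big)^2\frac{6a_0(0)^2}R=\frac{3Ra_0(0)^2}{2\pi^2r^2}.
\]

\textbf{Step 3: Geometric sampling.} The last inequality in \eqref{eq:pair} is an equality when nearby steps have the same length. A slowly growing geometric progression almost has this property, and it gives equally many steps to each scale.

Let $\mathcal W$ be the space of odd functions $w\in\mathcal C_c^\infty(\R)$ whose moments of orders $0,\dots,r-1$ vanish. It contains the derivatives of order $2r$ of all odd test functions. An odd $L^2$ function orthogonal to these is a polynomial, and hence zero. So $\mathcal W$ is dense in the odd part of $L^2(\R)$. We impose the normalisation
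\begin{equation}\label{eq:norm}
\int_\R\frac{(\tau*w)(x)}x\dd x=1 .
\end{equation}
The left-hand side is the inner product of $w$ with the odd function $y\mapsto\mathrm{p.v.}\int\tau(x-y)x^{-1}\dd x$. Since the Hilbert transform is an isometry, this function has squared norm $\pi^2\int\tau^2=2\pi^2/3$. Therefore
\begin{equation}\label{eq:infw}
\inf\Big\{\int w^2:\ w\in\mathcal W\text{ satisfies \eqref{eq:norm}}\Big\}=\frac3{2\pi^2}.
\end{equation}

Fix such a $w$, supported in $[-d,d]$. Fix $0<\eta<1\wedge R$, and put
\[
h=\frac\eta{2(d+2)},\qquad h_n=\Big(\frac{\log n}n\Big)^{1/(2r)},\qquad n'=\lfloor\sqrt\eta\,n\rfloor,\qquad N=n-n'.
\]
Observe $X$ at the times $t_k=t_0e^{\lambda k}$, $0\le k\le N$. Choose $t_0$ and $\lambda$ so that the steps $\Delta_k=t_k-t_{k-1}$ grow from $\Delta_1=h_n/2$ to $\Delta_N=2h$. Then $\lambda\sim\log n/(2rN)$. After $t_N$, append a dyadic design of size $n'$, and let $\hat V$ and $\hat a$ be its estimators.

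Let $\vartheta$ be smooth and non-increasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Put $\vartheta_n(z)=\vartheta(h_nz)-\vartheta(hz)$ and $z_k=1/\Delta_k$. For $\eta\le s\le R$, define
\begin{equation}\label{eq:Q}
Q(s)=-\lambda\sum_{1\le k<k+l\le N}z_k\vartheta_n(z_k)\,w(l-sz_k)\,\delta_k\delta_{k+l}.
\end{equation}
This is a sampled version of Calder\'on's reproducing formula. Lemmas \ref{le:mean} and \ref{le:Qvar} in the appendix show that, uniformly over $\mathcal N_r$,
\begin{gather*}
\E Q(s)=a(s)+\int V(u)\Upsilon_{n,s}(u)\dd u+\mathrm O(h_n^r),\\
\int_\eta^R\Var(Q(s))\dd s\le(4+\mathrm o(1))\,a_0(0)^2R\lambda^2N\int w^2 .
\end{gather*}
Here the functions $\Upsilon_{n,s}$ do not depend on $a$, are uniformly bounded, and are supported in $[0,2R]$. Define
\[
\tilde a(s)=Q(s)-\int\hat V(u)\Upsilon_{n,s}(u)\dd u\quad\text{for }s\ge\eta,\qquad\tilde a(s)=\hat a(s)\quad\text{for }s<\eta .
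\]
By Proposition \ref{pr:V}, the correction term has mean squared error $\mathrm O(1/n)$. The remaining squared bias is $\mathrm O(\log n/n)$. By Theorem \ref{th:a}, the interval $[0,\eta]$ contributes at most $C\eta(\log n)^2/n'$, where $C$ does not depend on $\eta$ or $w$. Minkowski's inequality gives
\[
\limsup_{n\to\infty}\frac n{(\log n)^2}\sup_{a\in\mathcal N_r}\E\int_0^R(\tilde a-a)^2\le\frac{Ra_0(0)^2\int w^2}{r^2(1-\sqrt\eta)}+C\sqrt\eta .
\]
By \eqref{eq:infw}, a diagonal choice of $w$ and of $\eta\to0$ attains the stated constant, with $n'=\mathrm o(n)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:equi}}

\begin{proof}
1. Choose a compact interval $U\subset(t,t'\wedge R)$ such that $g''\ne0$ on $a_0(U)$ and $a_0$ decreases on $U$ by an amount $\varepsilon_0\in(0,\varepsilon]$. Put $h=\min(1,|U|/4)$ and $\Delta'=\Delta/\lceil\Delta/h\rceil$. Then $\min(\Delta,h/2)\le\Delta'\le h$ and $\Delta\mathbb Z\subset\Delta'\mathbb Z$. The cells $[l\Delta',(l+1)\Delta']$ contained in the interior of $U$ cover at least half of $U$. Fix a non-zero $\varphi\in\mathcal C_c^\infty(0,1)$ with $\int\varphi=0$ and $|\varphi'|\le1$.

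If $r\ge1$, let $a_1=a_0$ and $b=\varepsilon'(\Delta')^r\sum_l\varphi(\cdot/\Delta'-l)$. The sum runs over the cells just described, and $\varepsilon'$ is a small constant.

If $r=0$, pick one of these cells, with index $l$. Let $a_1$ be the continuous function that equals $a_0$ outside $U$, is linear on this cell, and is constant on the two remaining parts of $U$. Put $b=\varepsilon_0\varphi(\cdot/\Delta'-l)$.

In both cases $a_1$ and $a_1\pm b$ belong to $\mathcal N_r$ and map $U$ into $a_0(U)$. The function $b$ integrates to zero over every cell, so the three autocovariances agree on $\Delta\mathbb Z$. By Section \ref{sec:est}, the three samples have the same law. However,
\[
|\Theta(a_1+b)+\Theta(a_1-b)-2\Theta(a_1)|\ge c\int b^2\ge c(\Delta')^\beta .
\]
This proves the first bound. If $\nu(\R)<\infty$, Theorem \ref{th:lower} also gives the bound $c/(1+n\Delta)$. The larger of the two bounds is at least $cn^{-2\beta/(2\beta+1)}$.

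2. For $j\ge0$, compute $\hat V_{2^j\Delta}$ from the subgrid of mesh $2^j\Delta$, with $m=\lfloor n2^{-j-1}\rfloor$. Take $\kappa=1$ if $t'<\infty$. Since $\kappa>1/2$, Lemma \ref{le:level} gives
\[
\sum_{j\ge0}\big(\E\|\hat V_{2^j\Delta}-V_{2^j\Delta}\|_\kappa^2\big)^{1/2}\le\frac C{\sqrt{n\Delta}}\sum_{j\ge0}q(2^j\Delta)\sqrt{2^j\Delta}\le\frac C{\sqrt{n\Delta}} .
\]
On $\mathcal A_r(M)$, the interpolant in \eqref{eq:interp} is uniformly within $M\Delta^\beta$ of $V$. Substitute $\sum_{j\ge0}\hat V_{2^j\Delta}$ into \eqref{eq:dual}, write $\Theta=\Psi_{t'}(g)-\Psi_t(g)$, and apply \eqref{eq:lip}.
\end{proof}

\appendix
\section{Approximations for the geometric design}

We keep the notation of Step 3 in the proof of Theorem \ref{th:sharp}. Constants may depend on $w$ and $\eta$, but they are uniform in $a\in\mathcal N_r$ and $s\in[\eta,R]$. Note that $\phi=-a'$ is uniformly bounded.

The function $\vartheta_n$ takes values in $[0,1]$ and is supported in $[1/h,2/h_n]$. If $\vartheta_n(z_k)w(l-sz_k)\ne0$, then $2\le l\le Cz_k$, so that $\lambda l=\mathrm O(\lambda/h_n)\to0$. In particular, $e^{\lambda l}\Delta_k\le2h$ for large $n$. Hence the sum over $l$ in \eqref{eq:Q} may be extended to all integers.

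\begin{lemma}\label{le:mean}
There are uniformly bounded functions $\Upsilon_{n,s}$, supported in $[s-\eta/2,s+\eta/2]$ and independent of $a$, such that $\E Q(s)=a(s)+\int V\Upsilon_{n,s}+\mathrm O(h_n^r)$.
\end{lemma}

\begin{proof}
\textit{Passing to an integral.} The endpoints of $I_{k+l}$ and of $I_k+l\Delta_k$ differ by $\mathrm O(\lambda l^2\Delta_k)$. By \eqref{eq:area},
\[
e_{k,k+l}=e_{\Delta_k}(l)+\mathrm O(\lambda l^2\Delta_k^2)=e_{\Delta_k}(l)+\mathrm O(\lambda).
\]
For each $k$ only boundedly many $l$ occur, and $\lambda\sum_kz_k=\mathrm O(1/h_n)$. Therefore
\[
\E Q(s)=\lambda\sum_kH(z_k)+\mathrm O(\lambda/h_n),\qquad H(z):=z\vartheta_n(z)\sum_lw(l-sz)\,e_{1/z}(l).
\]
For $l\Delta\le C$ we have $e_\Delta(l)=\mathrm O(\Delta^2)$ and $\partial_\Delta e_\Delta(l)=\mathrm O(l\Delta)=\mathrm O(1)$, because $a$ is Lipschitz. It follows that $|zH'(z)|\le C$. The points $\log z_k$ have spacing $\lambda$ and fill an interval of length $\mathrm O(\log n)$. So the sum $\lambda\sum_kH(z_k)$ differs from $\int H(z)z^{-1}\dd z$ by $\mathrm O(\lambda\log n)$. Since $\lambda=\mathrm O(h_n^{2r})$, both error terms are $\mathrm O(h_n^r)$.

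\textit{Rewriting the integral.} Let $\bar w=\tau*w$, so that $\bar w''(x)=w(x+1)-2w(x)+w(x-1)$. Summation by parts gives
\[
\sum_lw(l-sz)e_{1/z}(l)=-\sum_{i\ge1}V(i/z)\,\bar w''(i-sz).
\]
Substituting $u=i/z$ in each term, we obtain
\[
\int H(z)\frac{\mathrm dz}z=\int V(u)\,\frac1u\sum_{i\ge1}E_{u-s}(i/u)\dd u,\qquad E_x(z):=-z\vartheta_n(z)\bar w''(xz).
\]
The function $E_x$ vanishes identically if $|x|>(d+1)h$, and $(d+1)h<\eta/2$.

Now $E_x$ is a difference of two functions $z\vartheta(bz)\bar w''(xz)$, with $b\in\{h_n,h\}$. Each of them vanishes for $z\ge C/(b\vee|x|)$ and has second derivative $\mathrm O(b\vee|x|)$. Thus $\int_0^\infty|E_x''|\le C$, uniformly in $x$ and $n$. For $u\ge\eta/2$, the error bound for the trapezoidal rule gives
\[
\Big|\frac1u\sum_{i\ge1}E_x(i/u)-\int_0^\infty E_x(z)\dd z\Big|\le\frac1{8u^2}\int_0^\infty|E_x''|\le C .
\]

\textit{Identifying the kernel.} Since $\bar w$ is odd, integration by parts shows that, for $x\ne0$,
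\[
\Phi(x):=\int_0^\infty\vartheta(z)\bar w'(xz)\dd z=-\int_1^2\vartheta'(z)\frac{\bar w(xz)}x\dd z .
\]
So $\Phi$ is smooth and supported in $[-d-1,d+1]$. Its integral is $1$ by \eqref{eq:norm}, and its moments of orders $1,\dots,r$ vanish because $w\in\mathcal W$. With $\Phi_b=b^{-1}\Phi(\cdot/b)$, we have $\int_0^\infty E_x(z)\dd z=\Phi_h'(x)-\Phi_{h_n}'(x)$. Since $h$ is fixed, the function
\[
\Upsilon_{n,s}(u):=\frac1u\sum_{i\ge1}E_{u-s}(i/u)+\Phi_{h_n}'(u-s)
\]
has the stated properties. Finally, by integration by parts and Taylor's formula,
\[
-\int V(u)\Phi_{h_n}'(u-s)\dd u=\int a(u)\Phi_{h_n}(u-s)\dd u=a(s)+\mathrm O(h_n^r).\qedhere
\]
\end{proof}

\begin{lemma}\label{le:Qvar}
We have $\int_\eta^R\Var(Q(s))\dd s\le(4+\mathrm o(1))\,a_0(0)^2R\lambda^2N\int w^2$.
\end{lemma}

\begin{proof}
Write $Q(s)=\frac12Y^\top\mathbf WY$, where $Y_k=\delta_k/\sqrt{v_k}$ and $\mathbf W$ is symmetric with zero diagonal. The Gaussian vector $Y$ has covariance $\mathbf I-\mathbf E$, where $\mathbf E$ has zero diagonal and entries $e_{kk'}/\sqrt{v_kv_{k'}}$. In terms of the Hilbert--Schmidt and operator norms,
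\[
\Var(Q(s))=\tfrac12\tr\big((\mathbf W(\mathbf I-\mathbf E))^2\big)\le\tfrac12\big(\|\mathbf W\|_{\mathrm{HS}}+\|\mathbf W\|_{\mathrm{op}}\|\mathbf E\|_{\mathrm{HS}}\big)^2 .
\]

We have $2a_0(R)\Delta_k\le v_k\le2a_0(0)\Delta_k$, so the entries of $\mathbf W$ are $\mathrm O(\lambda)$. For $k<k'$, the entry $\mathbf W_{kk'}$ vanishes unless $|k'-k-sz_k|\le d$. The sequence $k+sz_k$ has increments $1-\mathrm O(\lambda/h_n)\ge1/2$. Hence every row of $\mathbf W$ has boundedly many non-zero entries, and $\|\mathbf W\|_{\mathrm{op}}=\mathrm O(\lambda)$. By \eqref{eq:area}, $e_{kk'}\le Cv_kv_{k'}$, so
\[
\|\mathbf E\|_{\mathrm{HS}}^2\le C\sum_{1\le k<k'\le N}e_{kk'}\le C\sum_kv_k\le C\sum_k\Delta_k\le C/\lambda .
\]
Therefore $\|\mathbf W\|_{\mathrm{op}}^2\|\mathbf E\|_{\mathrm{HS}}^2=\mathrm O(\lambda)=\mathrm o(\lambda^2N)$.

For the main term, $v_kv_{k+l}\le(4+\mathrm o(1))a_0(0)^2\Delta_k^2$ whenever $\mathbf W_{k,k+l}\ne0$. The function $s\mapsto\sum_lw(l-sz_k)^2$ has period $\Delta_k$ and mean $\int w^2$. Hence
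\[
\frac12\int_\eta^R\|\mathbf W\|_{\mathrm{HS}}^2\dd s\le(4+\mathrm o(1))\,a_0(0)^2\lambda^2\sum_{k=1}^N(R+\Delta_k)\int w^2 .
\]
Since $\sum_k\Delta_k=\mathrm O(1/\lambda)=\mathrm o(N)$, the lemma follows from Minkowski's inequality.
\end{proof}

\end{document}
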